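\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Div}{div}

\title[Arbitrarily Large Rates for Kinetic Langevin Dynamics]{State-Dependent Friction Can Make the Convergence Rate of Kinetic Langevin Dynamics Arbitrarily Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How large can the exponential convergence rate of kinetic Langevin dynamics be, if the potential, mass and temperature are fixed and only a position-dependent friction matrix is chosen? Known guarantees for $\alpha$-strongly convex potentials have the order $\sqrt\alpha$ of critical damping. We prove that there is no upper limit. For every $r>0$ and every smooth $\alpha$-strongly convex potential in dimension $d\ge7$, some smooth friction coefficient contracts the $\chi^2$-divergence by the factor $C_re^{-r\sqrt\alpha t}$, where $C_r$ depends on neither the potential nor the dimension. The result extends to nonconvex targets that are images of a Gaussian under a Lipschitz diffeomorphism. The proof constructs a constrained dynamics whose spectral gap does not deteriorate with the size of its target, and realizes it by anisotropic friction.
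\end{abstract}

\maketitle

\section{Introduction}
\noindent
Kinetic Langevin dynamics with potential $V\colon\R^d\to\R$ and a positive definite friction coefficient $\Gamma(q)\in\R^{d\times d}$ is the system
\begin{equation}\label{eq:kl}
\begin{cases}
dq_t=p_t\,dt,\\
dp_t=-\nabla V(q_t)\,dt-\Gamma(q_t)p_t\,dt+\sqrt{2\Gamma(q_t)}\,dW_t.
\end{cases}
\end{equation}
The Gibbs distribution $\pi\propto\exp(-V(q)-|p|^2/2)$ is invariant for every $\Gamma$, so $\Gamma$ can be tuned to make the law $\rho_t$ of $(q_t,p_t)$ converge quickly. For $V=\alpha|q|^2/2$ the best constant choice is critical damping, which gives the exponential rate $2\sqrt\alpha$ in $\chi^2$-divergence.

Lim and Tao \cite{LT}, following \cite{TOM}, asked whether dependence on $q$ can improve the rate. They analyzed $\Gamma=2\sqrt{\Hess V}$ and showed that, for nearly quadratic $V$, their guarantee exceeds an explicit guarantee for constant friction. This compares two lower bounds. It leaves open whether the true rate can be improved, and by how much. We show that the supremum of the rate over friction coefficients is infinite.

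\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every $r>0$ there is a constant $C_r$, depending only on $r$, with the following property. Let $d\ge7$ and let $V\in C^\infty(\R^d)$ satisfy $\Hess V\succeq\alpha I$ with $\alpha>0$. Then there is a smooth, uniformly positive definite $\Gamma(q)$ for which \eqref{eq:kl} satisfies
\begin{equation}\label{eq:main}
\chi^2(\rho_t\Vert\pi)\le C_r\,e^{-r\sqrt\alpha\,t}\,\chi^2(\rho_0\Vert\pi)\qquad\text{for all $t\ge0$ and all $\rho_0$.}
\end{equation}
The same holds without convexity, with $1/L$ in place of $\sqrt\alpha$, whenever the position marginal of $\pi$ is the image of the standard Gaussian under a smooth $L$-Lipschitz diffeomorphism.
\end{theorem}

No variable is added to \eqref{eq:kl}, and no upper bound on any derivative of $V$ is assumed. The second statement covers arbitrary smooth multi-well landscapes inside a compact set (Proposition~\ref{prop:transport}).

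The proof rests on three observations.
\begin{enumerate}
\item In one dimension, a particle of constant speed makes independent excursions from the mode of its target. Its eigenvalues are the zeros of a renewal function. There are arbitrarily wide targets for which this function has no nontrivial zero in a fixed half-plane, so the spectral gap does not shrink as the target widens.
\item A long thin tube around such a target can be folded onto a Gaussian by a map with arbitrarily small Lipschitz constant. The dynamics in the tube can then be sped up by a large factor before its image moves at thermal speed.
\item Strong friction across a field of subspaces confines the velocity to them. By corrugating the subspaces, we make \eqref{eq:kl} imitate the dynamics in the tube, in a sense strong enough to preserve operator norm bounds.
\end{enumerate}

Theorem~\ref{thm:main} is an existence result in continuous time. The friction is built from a transport map, oscillates rapidly and may be unbounded, and we make no claim about discretization cost. The constant $C_r$ is not explicit and must grow with $r$. For $d\le6$ the theorem applies after appending independent Gaussian coordinates; without them these dimensions remain open.

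Section~\ref{sec:pre} introduces a class of kinetic generators and an approximation lemma. Section~\ref{sec:con} carries out the first two steps and Section~\ref{sec:fr} the third. Section~\ref{sec:cmp} compares the result with constant friction.

\subsection{Related Work}
For convex $V$ and constant scalar friction, Cao, Lu and Wang \cite{CLW} obtained an $L^2$ rate of order $\sqrt m$, where $m\ge\alpha$ is the overdamped spectral gap. See \cite{FLL} for a simpler proof and \cite{Lu} for an entropy version. Friction matrices are optimized for asymptotic variance in \cite{CKLP} and for the spectral abscissa of linear oscillators in \cite{FL}. Position-dependent friction is used algorithmically in \cite{LW}.

Eberle and L\"orler \cite{EL1} proved that the relaxation time of a lift such as \eqref{eq:kl} is at least of order $m^{-1/2}$. This does not bound the exponential rate. Shift registers show that the spectral gap of a nonreversible chain can far exceed its inverse relaxation time \cite{Xu}, \cite[Example 6]{EL2}. Large rates are also known to arise from strong drifts \cite{CKRZ}, but there the speed of the particle diverges, while in \eqref{eq:kl} it stays thermal. The closest analogue of Theorem~\ref{thm:main} known to us is due to Castro and Cox \cite{CC}: variable damping makes a vibrating string decay at an arbitrarily large rate.

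Several ingredients are classical. The spectrum of the one-dimensional zig-zag process was described through a renewal function by Bierkens and Verduyn Lunel \cite{BV}. Our excursion law is a discrete version of Dickman's function, whose Laplace transform has no zeros \cite[Chapter III.5]{Ten}. We stabilize the speed with a Nos\'e--Hoover--Langevin thermostat \cite{LNT}. The realization of nonholonomic constraints by friction goes back to Carath\'eodory; see \cite{Eld} for the deterministic theory. Our corrugations are volume-preserving versions of Nash's twists \cite{Nash}.

\subsection{Comparison with previous results}
Table~\ref{tab} lists guarantees under $\Hess V\succeq\alpha I$. Here $c$ is an absolute constant, and $\beta$ and $\ell$ bound $\Hess V$ and the derivatives of $\sqrt{\Hess V}$. The first three rows are at most a fixed multiple of the rate of critical damping. Even for fixed $r$, Theorem~\ref{thm:main} gives a relaxation time $O(L)$ with an absolute constant and no curvature assumption. The rate in \cite{CLW} deteriorates with the negative part of $\Hess V$.

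\begin{table}[ht]
\footnotesize
\caption{Exponential rates for kinetic Langevin dynamics}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Convergence rate & Friction $\Gamma$ & Metric\\ \hline\hline
Cao et al.\ \cite{CLW}, Fan et al.\ \cite{FLL} & $c\sqrt\alpha$ & constant scalar & $\chi^2$\\ \hline
Lu \cite{Lu} & $c\sqrt\alpha$ & constant scalar & KL\\ \hline
Lim and Tao \cite{LT} & $\frac12\sqrt\alpha-O(\alpha^{-5/2}\beta^2\ell^2d)$ & $2\sqrt{\Hess V}$ & $\chi^2$\\ \hline
This paper, $d\ge7$ & $r\sqrt\alpha$ for any $r$ & state-dependent matrix & $\chi^2$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\begin{notation}
We identify measures with their densities. The standard Gaussian on $\R^k$ is $\gamma_k$, and $\gamma=\gamma_1$ has distribution function $\Phi$. The function $\mathcal I=\gamma\circ\Phi^{-1}$ is concave and symmetric on $[0,1]$, and $\mathcal I(s)/s\to\infty$ as $s\to0$. We write $\nabla_v^*$ for the adjoint of $\nabla_v$ in $L^2(\gamma_k)$, and set $\Div_\mu X=\mu^{-1}\Div(\mu X)$ and $\Gamma[\xi]=\xi^\top\Gamma\xi$. We use the Gaussian Poincar\'e inequality and the bound
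\begin{equation}\label{eq:moment}
\||v|f\|_{L^2(\gamma_k)}\le C\big(\|f\|_{L^2(\gamma_k)}+\|\nabla_vf\|_{L^2(\gamma_k)}\big).
\end{equation}
For a Markov semigroup, $\|P_t\|_0$ is its norm on the mean-zero functions in $L^2$ of the invariant measure. Its square is the contraction coefficient of the $\chi^2$-divergence, and $\|P_t\otimes P_t'\|_0=\max(\|P_t\|_0,\|P'_t\|_0)$.
\end{notation}

The potential enters only through the following assumption.

\begin{assumption}\label{ass}
A smooth $L$-Lipschitz diffeomorphism $\mathcal T$ of $\R^d$ maps $\gamma_d$ to the probability measure proportional to $e^{-V}$.
\end{assumption}

\begin{proposition}[\cite{Caf,CFJ,CF}]\label{prop:transport}
Let $V$ be smooth. If $\Hess V\succeq\alpha I$, Assumption~\ref{ass} holds with $L=\alpha^{-1/2}$. It holds with some $L$ if $V$ is a compactly supported perturbation of a smooth strongly convex function with bounded Hessian.
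\end{proposition}

Here $\mathcal T$ is the Brenier map. The two Lipschitz bounds are in \cite{Caf} and \cite{CFJ}, and $\mathcal T$ is a smooth diffeomorphism by \cite{CF}.

Next, we enlarge the class of dynamics.

\begin{definition}
A \emph{model} on $\R^d$ with $k$ velocities is an operator $\cL=A-\nabla_v^*\Gamma\nabla_v$ on $L^2(\mu(dy)\gamma_k(dv))$, where
\begin{equation}\label{eq:A}
A=\sum_iv_iX_i+\sum_i\Big(\Div_\mu X_i+\sum_{j,l}c_{ji}^l(v_jv_l-\delta_{jl})\Big)\partial_{v_i}.
\end{equation}
All coefficients are smooth, and $\mu$ is a positive probability density. The $X_i$ are bounded vector fields on $\R^d$ which, with their iterated brackets, span $\R^d$ at every point. The functions $c_{ji}^l(y)$ satisfy $c^l_{ji}=-c^l_{ij}$. The friction satisfies $c_*I\preceq\Gamma(y,v)\preceq C(y)(1+|v|^2)I$, with $c_*>0$ and $C$ continuous.

The model is \emph{constrained} if $\Gamma$ is constant and there are smooth one-forms $\theta^l$ with
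\[
\theta^l(X_i)=\delta_{il},\qquad c_{ji}^l=\theta^l([X_j,X_i]).
\]
In that case $D=\operatorname{span}(X_1,\dots,X_k)$ is its \emph{constraint}.
\end{definition}

The generator of \eqref{eq:kl} is the model with $X_i=\partial_{q_i}$ and $c=0$. A constrained model describes a particle with mass tensor $\sum_l\theta^l\otimes\theta^l$ whose velocity must lie in $D$. Both classes are closed under independent products and under multiplication by positive constants. Unmarked integrals and norms refer to $\mu\otimes\gamma_k$.

\begin{lemma}\label{lem:sg}
The closure of $\cL|_{C_c^\infty}$ generates a contraction semigroup $P_t=e^{t\cL}$ with $P_t1=1$, and $C_c^\infty$ is a core for $\cL^*=-A-\nabla_v^*\Gamma\nabla_v$. If $f=P_tf_0$, and $\varphi$ is smooth and bounded with $|\partial_t\varphi|+|\cL^*\varphi|\le C(1+|v|^2)$, then
\begin{equation}\label{eq:energy}
\frac d{dt}\int\varphi f^2=\int f^2(\partial_t+\cL^*)\varphi-2\int\varphi\,\Gamma[\nabla_vf].
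\end{equation}
\end{lemma}

\begin{proof}
Since $c^l_{ji}=-c^l_{ij}$, the field $A$ is divergence-free for $\mu\otimes\gamma_k$, and $A|v|^2$ is linear in $v$. In particular $\cL$ is dissipative. Suppose that $h\in L^2$ solves $(\pm A-\nabla_v^*\Gamma\nabla_v)h=h$ in distributions. Then $h$ is smooth by H\"ormander's theorem \cite{Hor}. For a product $\zeta=\chi(y/R)\chi(v/R')$ of radial cutoffs,
\[
\|\zeta h\|^2+\int\Gamma[\nabla_v(\zeta h)]=\int h^2\big(\Gamma[\nabla_v\zeta]\mp\zeta A\zeta\big)\le\frac CR\|h\|\,\||v|\zeta h\|+o(1)\qquad(R'\to\infty).
\]
Using \eqref{eq:moment} and letting $R\to\infty$ gives $h=0$. So both closures are maximal dissipative, and hence adjoint to each other. In the same limits $\cL\zeta\to0$, so $P_t1=1$. Finally, $2\int\varphi f\cL f=\int f^2\cL^*\varphi-2\int\varphi\Gamma[\nabla_vf]$ on $C_c^\infty$. Both sides are continuous in the graph norm by \eqref{eq:moment}, and \eqref{eq:energy} follows by density.
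\end{proof}

Consequently, weak $L^2$ solutions of $\partial_tf=\cL f+g$ are given by Duhamel's formula. For \eqref{eq:kl}, $P_t$ is the transition semigroup, and $P_t1=1$ rules out explosion when $\rho_0\ll\pi$.

Compactness will come from H\"ormander's inequality \cite[Section 3]{Hor}; see \cite[Section 3]{BL} for the uniformity.

\begin{proposition}[H\"ormander]\label{prop:H}
Let $O'\Subset O\Subset\R^{1+d+k}$ be open, and let $X_1,\dots,X_k$ be bracket generating. There are $s,C>0$ such that $\partial_tf-\sum v_iX_if=g_0+\Div_vg_1$ in $O$ implies
\[
\|f\|_{H^s(O')}\le C\|(f,\nabla_vf,g_0,g_1)\|_{L^2(O)}.
\]
The constants are uniform over $C^\infty$-compact families of bracket generating systems.
\end{proposition}

We now show that local convergence of models preserves norm bounds. Fix a model $\cL$ and a horizon $T'$. Consider models $\cL^\eps$ with the same $\mu$, a common lower bound on the friction, and velocities $(v,u)$, where $u$ may be absent. We also allow $\cL^\eps$ to be \eqref{eq:kl} written in other coordinates. The index $\eps$ is a countable list of positive parameters, and a bar denotes the Gaussian average over $u$.

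Let $Q$ run over the cubes of the grid $2\pi\mathbb Z^d$, with open concentric dilates $2Q$ and $3Q$. A \emph{solution over $3Q$} is a weak solution of $\partial_tf=\cL^\eps f$ for $y\in3Q$ that satisfies \eqref{eq:energy} for $\varphi$ supported over $3Q$. Its local energy is
\[
E_Q(f)^2=\int_{3Q}f(0)^2+\int_0^{T'}\!\!\int_{3Q}\big(f^2+\Gamma^\eps[\nabla_{v,u}f]\big).
\]
We say that $\cL^\eps$ \emph{converges locally} to $\cL$ if the following holds for every $Q$ and $T'$. Let $f_n$ be solutions over $3Q$ with $E_Q(f_n)\le1$, for which the parameters affecting $3Q$ tend to zero. Then a subsequence converges in $L^2$ over $(0,T')\times2Q$ to a weak solution $f(t,y,v)$ of $\partial_tf=\cL f$, whose initial value is the weak limit of $\bar f_n(0)$.

By \eqref{eq:moment} and \eqref{eq:energy}, $f_n^2$ cannot concentrate at large velocities or on short time intervals. So it suffices to check compactness on compact sets of times and velocities.

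\begin{lemma}\label{lem:glue}
Let $\cL^\eps$ converge locally to $\cL$, and assume one of the following.
\begin{enumerate}
\item[(a)] Each parameter affects finitely many cubes, and each cube is affected by finitely many parameters.
\item[(b)] There is one parameter, and the restrictions of the family $(\cL,\cL^\eps)$ to the cubes $3Q$ take finitely many forms up to translation.
\end{enumerate}
Then for any $T,\tau,\eta>0$, all sufficiently small parameters satisfy $\|e^{(T+\tau)\cL^\eps}\|_0\le\|e^{T\cL}\|_0+\eta$.
\end{lemma}

\begin{proof}
Put $T'=T+\tau$ and fix $\beta>0$. Let $\chi_Q\in C_c^\infty(2Q)$ be a translation-invariant partition of unity. If the parameters affecting $3Q$ are below some threshold, then every solution $f$ over $3Q$ admits a weak solution $f_Q$ for $\cL$ over $2Q$ with
\[
\|f-f_Q\|\le\beta E_Q(f),\quad\|\nabla_vf_Q\|\le CE_Q(f),\quad\int\chi_Qf_Q(0)^2\le\int\chi_Qf(0)^2+\beta E_Q(f)^2.
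\]
The first two norms are taken over $(0,T')\times2Q$. Indeed, the limit of a normalized sequence of counterexamples would serve as $f_Q$ for its late terms, by weak lower semicontinuity. Under (a) or (b), all thresholds can be met at once.

Let $f(t)=e^{t\cL^\eps}f_0$, where $f_0$ has mean zero and norm one. Then $\sum_QE_Q(f)^2\le C$. The function $\tilde f=\sum\chi_Qf_Q$ is within $C\beta$ of $f$ in $L^2$ over $(0,T')$, and $\|\tilde f(0)\|^2\le1+C\beta$ by convexity. Since $\sum_QX_i\chi_Q=0$,
\[
\partial_t\tilde f-\cL\tilde f=-\sum_iv_ih_i,\qquad h_i=\sum_Q(X_i\chi_Q)(f_Q-\bar f),\qquad\|h_i\|\le C\beta.
\]
The source lies in $L^2$. The energy estimate and \eqref{eq:moment} give $\|\tilde f(t)-e^{t\cL}\tilde f(0)\|\le C\beta$. Since $f(t)$ has mean zero, for $T\le t\le T'$ we have
\[
\|f(T')\|\le\|f(t)\|\le\|e^{T\cL}\|_0\|\tilde f(0)\|+\|f(t)-e^{t\cL}\tilde f(0)\|.
\]
Average over $t\in[T,T']$ and take $\beta$ small.
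\end{proof}

\section{Constrained Dynamics Case}\label{sec:con}
In this section we construct constrained models with a fixed convergence rate whose position laws can be mapped onto a Gaussian with an arbitrarily small Lipschitz constant. We start from the zig-zag generator for a density $\nu\propto e^{-U}$ on $\R$. It acts on pairs $f=(f^+,f^-)$ by
\[
(\mathcal Zf)^\pm=\pm\partial_xf^\pm+(\pm U')_+(f^\mp-f^\pm).
\]

\begin{lemma}\label{lem:zz}
For every $n$ there is a smooth $U$ with $|U'|\le1$, $U'(x)=\operatorname{sign}x$ for large $|x|$, and $\nu\le1/n$, such that
\begin{equation}\label{eq:zz}
\|f\|_{L^2(\nu)}\le C\big(\|(\lambda-\mathcal Z)f\|_{L^2(\nu)}+|\nu(f^++f^-)|\big)
\end{equation}
for all $f^\pm\in C^1_c$ and all $\operatorname{Re}\lambda\ge-1/8$. The constant $C$ depends only on $U$.
\end{lemma}

\begin{proof}
First, consider the class of $U$ with $U(0)=0$, $xU'\ge0$, $|U'|\le1$, and $|U'|\ge1/2$ for $|x|\ge x_0$. Put $g=(\lambda-\mathcal Z)f$. For $x>0$,
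\begin{align*}
f^-(x)&=e^{-\lambda x}f^-(0)+\int_0^xe^{-\lambda(x-s)}g^-(s)\,ds,\\
f^+(x)&=\int_x^\infty e^{-\lambda(s-x)+U(x)-U(s)}(U'f^-+g^+)(s)\,ds,
\end{align*}
and symmetric formulas hold for $x<0$. After conjugation by $e^{-U/2}$, both kernels are bounded by $e^{|x-s|/8-|U(x)-U(s)|/2}\le Ce^{-|x-s|/8}$. Hence $\|f\|\le C(|f^+(0)|+|f^-(0)|+\|g\|)$, and
\[
f^\pm(0)=\psi_\pm(\lambda)f^\mp(0)+O(\|g\|),\qquad\psi_\pm(\lambda)=\int_0^\infty e^{-2\lambda s}\big(|U'|e^{-U}\big)(\pm s)\,ds.
\]
For small $\lambda$, the same formulas give $f^\pm=f^-(0)(1+O(|\lambda|))+O(\|g\|)$ in $L^2(\nu)$. Taking means proves \eqref{eq:zz} for $|\lambda|\le\lambda_0$, where $\lambda_0>0$ depends only on $x_0$. For the other $\lambda$, it suffices to bound $|1-\psi_+\psi_-|$ from below.

Next, define $a_j$ by
\[
\sum_{j\ge0}a_j\zeta^j=\exp\Big(\sum_{j=1}^n\frac{\zeta^j}j\Big),
\]
with $a_j=0$ for $j<0$. Differentiation gives $ja_j=a_{j-1}+\dots+a_{j-n}$, and so $j(a_j-a_{j-1})=-a_{j-n-1}$. Thus $(a_j)_{j\ge0}$ is positive and nonincreasing, and $a_0=\dots=a_n=1$. The series is entire and has no zeros. Hence some partial sum $P$, of degree $N\ge n$, has no zeros in $|\zeta|\le4/3$. Set
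\[
e^{-U_0(x)}=e^x\quad(x\le0),\qquad e^{-U_0(x)}=e^{-x}\sum_{j=0}^{N-1}a_{j+1}\frac{x^j}{j!}\quad(x\ge0).
\]
Monotonicity of $a_j$ gives $0\le U_0'\le1$ for $x>0$, and $U'_0\to1$ as $x\to\infty$. So $U_0$ is in the class above, and $\int e^{-U_0}\ge n+1$.

Put $\zeta=(1+2\lambda)^{-1}$, so that $|\zeta|\le4/3$. For $U_0$ we have $\psi_-=\zeta$ and, integrating by parts, $\psi_+=1-2\lambda(P(\zeta)-1)$. Therefore
\[
1-\psi_+\psi_-=(1-\zeta)P(\zeta),
\]
which is bounded away from zero for $|\lambda|\ge\lambda_0$.

Finally, approximate $U_0$ by smooth members $U$ of the class, with the same $x_0$, with $U'=\operatorname{sign}x$ far out, and with $U'\to U_0'$ almost everywhere. By dominated convergence $\int e^{-U}$ converges, and $\psi_\pm$ converge uniformly on $\operatorname{Re}\lambda\ge-1/8$. Any close approximation has the required properties.
\end{proof}

To pass to Gaussian velocities, we use a noise that quickly resamples $|v|$ and almost never changes the sign of $v$. With $U$ as in Lemma~\ref{lem:zz}, define the model
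\[
\mathcal K=v\partial_x-U'\partial_v-\partial_v^*\Gamma_M\partial_v,\qquad\Gamma_M(v)=Mv^2+M^{-2}.
\]

\begin{lemma}\label{lem:K}
If $M$ is large enough, then $\|e^{t\mathcal K}\|_0\le Ce^{-t/11}$ for some $C$.
\end{lemma}

\begin{proof}
It suffices to bound $\lambda-\mathcal K$ from below on mean-zero functions, uniformly in $\operatorname{Re}\lambda\ge-1/11$. This half-plane then lies in the resolvent set by connectedness, and the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN} gives the decay.

Suppose that this fails along a sequence $M\to\infty$. Then there are $\lambda$ in the half-plane and $f\in C_c^\infty$ with $\|f\|=1$, $\int f\to0$ and $g=(\lambda-\mathcal K)f\to0$. Pairing with $f$ shows that $\operatorname{Re}\lambda$ and $\int\Gamma_M|f_v|^2$ are bounded. We write $\av\cdot$ for the Gaussian average over $v$ and put $c=\av{|v|}=\sqrt{2/\pi}$. Error terms are measured in $L^2$.

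Let $\mathcal N=\partial_v^*v^2\partial_v$ on $v>0$. In the variable $s=\log v$, this is the weighted Laplacian of the log-concave density $\exp(s-e^{2s}/2)$. So $\mathcal N$ is essentially self-adjoint on $C_c^\infty(0,\infty)$ and has a spectral gap. Therefore
\begin{equation}\label{eq:two}
f=f^\pm(x)+O(M^{-1/2})\quad\text{on }\pm v>0,\qquad\|f^+\|^2+\|f^-\|^2\to2.
\end{equation}
Testing the equation against $\phi(x,v)$ gives
\begin{equation}\label{eq:test}
\partial_x\av{vf\phi}=\lambda\av{f\phi}+\av{f_v(U'\phi+\Gamma_M\phi_v)}+\av{vf\phi_x}-\av{g\phi}.
\end{equation}
In particular, for a fixed $\chi\in C_c^\infty(0,\infty)$,
\begin{equation}\label{eq:chi}
\partial_x\av{vf\chi}=\lambda\av{f\chi}+M\av{f\mathcal N\chi}+o(1),\qquad M\av{f\mathcal N\chi}=O(\sqrt M).
\end{equation}
After passing to a subsequence, there are two cases.

\emph{Case 1: $|\lambda|/\sqrt M\to\infty$.} Choose $\chi_1,\chi_2$ with $\av{\chi_1}=\av{v\chi_2}=1$ and $\av{v\chi_1}=\av{\chi_2}=0$. Put $j_i=\av{vf\chi_i}$. By \eqref{eq:two} and \eqref{eq:chi},
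\[
j_1=o(1),\quad j_2=f^++o(1),\quad j_1'=\lambda f^++o(|\lambda|),\quad j_2'=o(|\lambda|).
\]
The identity $(j_1',j_2)_\nu=-(j_1,j_2'-U'j_2)_\nu$ gives $f^+\to0$. In the same way $f^-\to0$, which contradicts \eqref{eq:two}.

\emph{Case 2: $-\lambda^2/M\to\omega\in[0,\infty)$.} Put $s(v)=\int_{-\infty}^v\Gamma_M^{-1}$ and $S=s(\infty)=\pi\sqrt M$. Let $p_b$ be the probability density on $[0,S]$ proportional to $e^{-bt}$, and set
\[
\phi(x,v)=\int_0^{s(v)}p_{U'(x)}(t)\,dt.
\]
Then $U'\phi+\Gamma_M\phi_v=p_{U'}(0)$ is independent of $v$ and lies within $1/S$ of $(U')_+$. For $|b|\le1$, both $p_b$ and $|\partial_bp_b|$ are at most $2$. Also $\min(s,S-s)\le1/(M|v|)$. Hence
\begin{equation}\label{eq:phi}
0\le\phi\le1,\qquad|\phi-1_{v>0}|+|\phi_x|\le C/(M|v|).
\end{equation}
Since $\av{f_v}=\av{vf}=\frac c2(f^+-f^-)+o(1)$, equation \eqref{eq:test} becomes
\begin{equation}\label{eq:flux}
\partial_x\av{vf\phi}=\lambda\av{f\phi}+\tfrac c2(U')_+(f^+-f^-)+o(1).
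\end{equation}

Fix a small $\delta>0$. The function $v/c-1$ has mean zero on $v>0$, so it is within $\delta$ of $\mathcal N\chi$ for some real $\chi\in C^\infty_c(0,\infty)$. The number $B=\av{(v/c-1)\chi}$ is positive for small $\delta$, because $\mathcal N^{-1}$ is bounded and positive on mean-zero functions. Write
\[
\phi+\mathcal N\chi-v\phi/c=\big[\mathcal N\chi-(v/c-1)1_{v>0}\big]+(v/c-1)(1_{v>0}-\phi).
\]
The bracket has mean zero on each half-line and norm at most $\delta$. By \eqref{eq:phi}, the last term is $O(M^{-1}\log M)$ in $L^1(\gamma)$ and $O(M^{-1/2})$ in $L^2(\gamma)$. So \eqref{eq:two} and $|\lambda|=O(\sqrt M)$ give
\[
\lambda\av{f(\phi+\mathcal N\chi)}=\tfrac\lambda c\av{vf\phi}+O(\delta)+o(1).
\]
Define $J^+=\frac2c\av{vf(\phi+\lambda\chi/M)}=f^++o(1)$, and define $J^-$ by the reflection $(x,v)\mapsto(-x,-v)$. Add $\lambda/M$ times \eqref{eq:chi} to \eqref{eq:flux} and use the last display. This yields
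\[
\tfrac c2\partial_xJ^+=\tfrac\lambda2J^+-\tfrac{\lambda^2}M\av{f(v/c-1)\chi}+\tfrac c2(U')_+(J^+-J^-)+O(\delta)+o(1).
\]
Together with the reflected equation, it says that $(\lambda+2B\omega-c\mathcal Z)J=O(\delta)+o(1)$. The mean of $J^++J^-$ tends to zero, and $1/11<c/8$. So \eqref{eq:zz} gives $\|J\|\le C\delta+o(1)$, with $C$ independent of $\delta$. This again contradicts \eqref{eq:two}.
\end{proof}

Section~\ref{sec:fr} requires fewer velocities than positions. We therefore add a model in which two velocities sweep many coordinates. Fix a smooth positive probability density $\kappa$ on $\R$ with $|\kappa'|\le\kappa$, proportional to $e^{-|z|}$ for $|z|\ge1$. For $5\le m\le11$, let $\mathcal S$ be the model on $\R^{m+1}\ni(z_0,\dots,z_m)$ with $\mu=\kappa^{\otimes(m+1)}$, $c=0$, $\Gamma=I$, and vector fields
\[
Y_1=\partial_{z_0},\qquad Y_2=\sum_{j=1}^mb_j(z_0)\partial_{z_j}.
\]
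Here $b_1=1$, $b_2=2+\cos z_0$, $b_3=2+\sin z_0$, and $b_j=2+\cos jz_0$ for $j\ge4$. The $b_j$ are analytic and linearly independent, so $Y_1,Y_2$ are bracket generating.

\begin{lemma}\label{lem:S}
$\|e^{\mathcal S}\|_0<1$.
\end{lemma}

\begin{proof}
Otherwise there are mean-zero solutions with $\|f_n(0)\|=1$ and $\|f_n(1)\|\to1$. Then $\nabla_vf_n\to0$ in $L^2$ over $(0,1)$. By Proposition~\ref{prop:H}, a subsequence converges locally in $L^2$ to some $f(t,z)$ with $\partial_tf=\sum v_iY_if$. So $f$ is constant, and it is zero because it has mean zero.

Fix a probability density $\zeta\in C_c^\infty(0,1)$, and let $\mathfrak m_n$ be the $z$-marginal of $\zeta(t)f_n^2\,dt\,d\mu\,d\gamma_2$. Its total mass tends to one, while its mass on compact sets tends to zero. We obtain a contradiction by proving tightness.

Call $Y=\vartheta_1Y_1+\vartheta_2Y_2$ \emph{regular} if the $\vartheta_i$ are smooth and bounded with bounded gradients. Apply \eqref{eq:energy} to $\varphi=\zeta(t)\sum\vartheta_i\tanh v_i$. The function $(\partial_t+\mathcal S^*)\varphi$ is $O(1+|v|)$, and its velocity average is a nonzero constant times $\zeta\Div_\mu Y$. Since $\nabla_vf_n\to0$, it follows that $\int\Div_\mu Y\,d\mathfrak m_n\to0$.

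Let $h$ be smooth with $h'$ compactly supported and $\kappa(h)=0$. Put $Hh(s)=\kappa(s)^{-1}\int_{-\infty}^sh\,d\kappa$. This function and its derivative are bounded by $C\|h\|_\infty$, and $h(z_0)=\Div_\mu(Hh(z_0)Y_1)$. For $j\ge1$, choose a trigonometric polynomial $b^*$ with $\kappa(b^*b_i)=\delta_{ij}$, and put $Y'=b^*(z_0)Hh(z_j)Y_2$. Then $\Div_\mu Y'$ is bounded with bounded gradient, and its $z_0$-average is $h(z_j)$. Applying $H$ in the variable $z_0$ to $h(z_j)-\Div_\mu Y'$ gives a regular field $Y'+\vartheta Y_1$ with divergence $h(z_j)$.

Thus $\int h(z_j)\,d\mathfrak m_n\to0$ for all such $h$ and all $j$. Each marginal of $\mathfrak m_n$ therefore converges to $\kappa$, which proves tightness.
\end{proof}

Next, we fold the tube.

\begin{lemma}\label{lem:fold}
For every $\eta>0$ there is $n$ with the following property. Let $\nu\propto e^{-U}$ be smooth with $|U'|\le1$ and $\nu\le1/n$, and let $5\le m\le11$. Then some smooth $\eta$-Lipschitz diffeomorphism of $\R^{m+2}$ maps $\nu\otimes\kappa^{\otimes(m+1)}$ to $\gamma_{m+2}$.
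\end{lemma}

\begin{proof}
We claim that for every $\beta>0$ some smooth diffeomorphism $S(x,z)$ of $\R^2$ maps $\gamma\otimes\kappa$ to $\gamma_2$, with $|\partial_zS|\le2\beta$ and with $\partial_xS$ bounded.

Granting this, apply such maps successively to the pairs $(x,z_j)$. Choosing the values of $\beta$ in reverse order makes all $z$-derivatives of the composition as small as we like, while its $x$-derivative is bounded. Then precompose with the monotone map from $\nu$ to $\gamma$. Since $|U'|\le1$, both tails of $\nu$ at $x$ have mass at least $\nu(x)$. So this map has derivative at most $\sup_{s\le1/n}s/\mathcal I(s)$, which tends to zero as $n\to\infty$. The lemma follows.

To prove the claim, let $\phi\colon\R\to[0,\pi]$ be smooth, equal to $0$ on $(-\infty,-R]$, equal to $\pi$ on $[R,\infty)$, and strictly increasing in between. Put
\[
k(h,w)=c_N\big(e^{N\cos(h-\phi(w))}+e^{N\cos(h+\phi(w))}\big),\qquad\varrho(x,w)=\frac{k(x/\eps,w)}{Z(w)}.
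\]
The constant $c_N$ makes the mean of $k$ in $h$ equal to one, and $Z(w)=\int k(x/\eps,w)\gamma(dx)$. We choose $R$, $N$ and $\eps$ in this order. If $k'$ is $k-1$ or $\partial_wk$, it has mean zero in $h$, and integration by parts gives
\begin{equation}\label{eq:osc}
\Big|\int_x^\infty k'(s/\eps,w)\gamma(ds)\Big|\le C\eps\gamma(x)\qquad(x\ge0),
\end{equation}
with the symmetric bound for $x\le0$. Hence $Z=1+O(\eps)$ and $Z'=O(\eps)$. In particular $C^{-1}\le\varrho\le C$, with $C$ independent of small $\eps$.

The probability measure $\varrho\gamma_2$ has $w$-marginal $\gamma$. Let $\nu_x$ be its conditional law of $w$ given $x$, with distribution function $F_x$. We show that
\begin{equation}\label{eq:cheeger}
\min(F_x,1-F_x)\le\beta\nu_x.
\end{equation}
As $k$ is even and periodic in $h$, we may assume $h=x/\eps\in[0,\pi]$. Take $w_h\in[-R,R]$ with $\phi(w_h)=h$. The first exponential in $k$ dominates the second. So for $w\ge w_h$,
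\[
\frac{1-F_x(w)}{\nu_x(w)}\le4\int_w^\infty\exp\Big(-2N\sin^2\frac{\phi(w')-\phi(w)}2\Big)\frac{\gamma(w')}{\gamma(w)}\,dw'.
\]
For $w\ge R-1$ this is at most $4/(R-1)$. On $[-R,R-1]$ it tends to zero uniformly as $N\to\infty$, by Dini's theorem. The case $w\le w_h$ is symmetric, and \eqref{eq:cheeger} follows.

We define $S$ as a composition of three monotone rearrangements. Note first that if $C^{-1}\le p\le C$, then points matched by the monotone map between $\gamma$ and a probability density $p\gamma$ have comparable Gaussian tails. By concavity of $\mathcal I$ they have comparable values of $\gamma$, and the map is bi-Lipschitz.

The first rearrangement maps the law $\gamma$ of $x$ to the $x$-marginal of $\varrho\gamma_2$, and is therefore Lipschitz. The second is $z\mapsto w$, mapping $\kappa$ to $\nu_x$. By \eqref{eq:cheeger} and $|\kappa'|\le\kappa$, it has $\partial_zw\le\beta$ and $|\partial_xw|\le\beta\|\partial_x\log\nu_x\|_\infty$. The third is $x\mapsto x'$, where $\Phi(x')=\int_{-\infty}^x\varrho(s,w)\gamma(ds)$. Here $\partial_xx'$ is bounded and $\gamma(x')\ge\gamma(x)/C$. So \eqref{eq:osc} gives $|\partial_wx'|\le C\eps\le1$. The map $S=(x',w)$ has the claimed properties.
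\end{proof}

We now combine these pieces.

\begin{theorem}\label{thm:con}
There is an absolute constant $c_0>0$ such that for every $\eta>0$ there is $T=T(\eta)$ with the following property. For every $d\ge7$ there are a constrained model $\cL$ on $\R^d$ with $k\le d-3$ and a smooth diffeomorphism $S$ mapping $\mu$ to $\gamma_d$, such that
\[
\|e^{T\cL}\|_0<e^{-c_0T},\qquad\Big|dS\Big(\sum v_iX_i\Big)\Big|\le\eta|v|.
\]
Moreover, no coordinate differential $dy_j$ vanishes on $D$ at any point.
\end{theorem}

\begin{proof}
Every $d\ge7$ is a sum of integers between $7$ and $13$, and all the assertions pass to products. So we may assume $d=m+2$ with $5\le m\le11$, provided we use the same $T$ in these seven cases.

The vector fields below are bounded by an absolute constant. Lemma~\ref{lem:fold} therefore provides $n$, and then $S$ for the potential $U$ of Lemma~\ref{lem:zz}. Fix $M$ as in Lemma~\ref{lem:K}. By Lemmas~\ref{lem:K} and \ref{lem:S}, both $\|e^{t\mathcal K}\|_0$ and $\|e^{t\mathcal S}\|_0$ are at most $C(\eta)e^{-2c_0t}$, with $c_0$ absolute. Choose $T>2$ with $C(\eta)e^{-2c_0(T-2)}<e^{-c_0T}$. We turn the product of $\mathcal K$ and $\mathcal S$ into a constrained model by two applications of Lemma~\ref{lem:glue}(b), each with $\tau=1$. Condition (b) holds because $U'$ and $\kappa'/\kappa$ are constant near $\pm\infty$ and the other coefficients are $2\pi$-periodic.

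First, we replace the velocity-dependent friction by a thermostat variable $u$:
\[
\mathcal K^\sigma=\mathcal K_0+\frac{\sqrt M}\sigma\big((v^2-1)\partial_u-uv\partial_v\big)-\sigma^{-2}\partial_u^*\partial_u,\qquad\mathcal K_0=v\partial_x-U'\partial_v-M^{-2}\partial_v^*\partial_v.
\]
This is a model with constant friction, in which the vector field attached to $u$ is zero. For solutions of bounded local energy, $f-\bar f=O(\sigma)$ and $j=\overline{uf}/\sigma$ is bounded in $L^2$. Averaging the equation over $u$ gives
\[
\partial_t\bar f=\mathcal K_0\bar f+\sqrt M\,\partial_v^*(vj).
\]
So the functions $\bar f$ are precompact by Proposition~\ref{prop:H}. Averaging against $\sigma u$ shows that $j+\sqrt Mv\partial_v\bar f\to0$ in distributions. Thus $\mathcal K^\sigma$ converges locally to $\mathcal K$, and we fix a small $\sigma$.

Second, take the product of $\mathcal K^\sigma$ and $\mathcal S$, with $v_1=v$ and $v_4=u$. Its fields are $X_1=\partial_x$, $X_2=Y_1$, $X_3=Y_2$ and $X_4=0$. Its only nonzero coefficients $c$ are $c_{14}^1=-c_{41}^1=\sqrt M/\sigma$. Keep these coefficients, and replace $X_4$ by
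\[
X_4=\delta(\cos x\,\partial_{z_4}+\sin x\,\partial_{z_5}).
\]
As $\delta\to0$ the coefficients converge smoothly and Proposition~\ref{prop:H} applies uniformly. So local convergence holds, and we fix a small $\delta>0$. The resulting model $\cL$ satisfies the norm bound.

The only nonzero brackets of two fields are $\pm[X_2,X_3]$ and $\pm[X_1,X_4]$, where
\[
[X_2,X_3]=\sum_jb_j'\partial_{z_j},\qquad[X_1,X_4]=\delta(-\sin x\,\partial_{z_4}+\cos x\,\partial_{z_5}).
\]
The vector $(b_1,b_2,b_3)$ and its derivative are independent everywhere. Hence $X_1,\dots,X_4$ and these two brackets are pointwise independent, and we may prescribe the values of $\theta^l$ on all six. So $\cL$ is constrained. Finally, $k=4\le d-3$, and the last assertion holds because every $b_j$ is positive.
\end{proof}

\section{State-Dependent Friction Coefficient Case}\label{sec:fr}
In this section we realize constrained models by \eqref{eq:kl}. The first step changes the embedding of position space so that the mass of the model becomes the Euclidean mass.

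\begin{theorem}\label{thm:corr}
Let $\cL$ be a constrained model with $k\le d-3$. Let $F$ be a smooth diffeomorphism of $\R^d$ with $|dF(\sum v_iX_i)|<|v|$ for $v\ne0$, and let $T,\tau,\eta>0$. Then there are a smooth diffeomorphism $F'$ with $F'_\#\mu=F_\#\mu$ and a constrained model $\cL'$, with the same $\mu$, $D$ and $\Gamma$, such that
\[
\|e^{(T+\tau)\cL'}\|_0\le\|e^{T\cL}\|_0+\eta,\qquad\theta'^l=g'(X'_l,\cdot).
\]
Here $g'$ is the pullback of the Euclidean metric by $F'$.
\end{theorem}

\begin{proof}
Let $g$ be the pullback metric of $F$. Put $G=\sum\theta^l\otimes\theta^l$, so that $\theta^l=G(X_l,\cdot)$. The defect $h=G-g$ is positive definite on $D$. We write $\doteq$ for equality of symmetric forms on $\R^d\times D$. We will modify $G$ and $g$ in finitely many rounds until $G\doteq g$.

\emph{Step 1: one twist.} Let $B$ be a ball, $a\in C_c^\infty(B)$, and $\xi$ a constant covector. Call $\xi$ \emph{admissible} if its restriction to the $g$-orthogonal complement $D^\perp$ is nonzero throughout $B$. Then $D^\perp\cap\ker\xi$ is a bundle of rank at least two over $B$, so it has smooth $g$-orthonormal sections $n_1,n_2$. Put
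\[
w(y,s)=a(y)\big(n_1(y)\cos s+n_2(y)\sin s\big),\qquad s=\xi(y)/\eps.
\]
Below, $R$ denotes various smooth functions of $(y,s,\eps)$, periodic in $s$ and supported over $\operatorname{supp}a$.

Fix a vector $e$ with $\xi(e)=1$ and define
\[
Z^i=-\eps^2\mu^{-1}\sum_j\partial_{y_j}\big(\mu\,(w^ie^j-e^iw^j)\big),
\]
where the derivatives also act through $s$. Then $\Div_\mu Z=0$. Since $\xi(w)=0$, we have $Z=-\eps\partial_sw+\eps^2R$, and $\dot s=\eps R$ along the flow of $Z$. So the time-one map $\Psi$ preserves $\mu$ and satisfies
\[
\Psi(y)=y-\eps\partial_sw+\eps^2R,\qquad d\Psi=I+w\otimes\xi+\eps R.
\]
Replace $F$ by $F\circ\Psi$, whose pullback metric is $g_\eps=\Psi^*g$. Replace $G$ by
\begin{equation}\label{eq:G}
G_\eps=G+g_\eps-g-a^2\xi\otimes\xi=G+\xi\otimes g(w,\cdot)+g(w,\cdot)\otimes\xi+\eps R.
\end{equation}
This reduces the defect by exactly $a^2\xi\otimes\xi$.

Since $w\perp D$, we have $G_\eps=G+\eps R$ on $D\times D$. The Gram--Schmidt procedure gives a $G_\eps$-orthonormal frame $X_i^\eps=X_i+\eps\sum_jR_{ij}X_j$ of $D$. With $\theta_\eps^l=G_\eps(X_l^\eps,\cdot)$ and the same $\Gamma$, it defines a constrained model $\cL^\eps$.

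\emph{Step 2: local convergence.} We have
\[
[X_j^\eps,X_i^\eps]=[X_j,X_i]+\sum_l\big(\xi(X_j)\partial_sR_{il}-\xi(X_i)\partial_sR_{jl}\big)X_l+O(\eps).
\]
The middle term lies in $D$, where the oscillating part of \eqref{eq:G} vanishes. So no product of two oscillating terms appears in the coefficients \eqref{eq:A} of $\cL^\eps$. These coefficients equal those of $\cL$, plus functions with mean zero in $s$, plus $O(\eps)$. They are therefore locally bounded and converge weakly.

The substitution $v_j'=v_j+\eps\sum_iR_{ij}v_i$ turns the transport term into $\sum v_j'X_j$. It creates only velocity derivatives with bounded coefficients. Proposition~\ref{prop:H} then gives strong compactness of solutions, and we can pass to the limit in the weak formulation. Thus $\cL^\eps$ converges locally to $\cL$.

A \emph{round} consists of admissible twists in a locally finite family of disjoint balls, each with its own $\eps$. By Lemma~\ref{lem:glue}(a), a round costs arbitrarily little in time and in norm. It remains to write $h\doteq\sum a^2\xi\otimes\xi$ using finitely many rounds, with each $\xi$ admissible for the metric at the time of its round.

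\emph{Step 3: local decomposition of the defect.} Let $E_l$ be an $h$-orthonormal frame of $D$, and put $e^l=h(E_l,\cdot)$. Then
\[
h\doteq\sum_l(e^l)^2=\frac1{4k}\sum_{l,l',\pm}(e^l\pm e^{l'})^2.
\]
Pair each nonzero $e^l\pm e^{l'}$ with each member of a smooth frame of the annihilator of $D$. After rescaling, we get pairs of one-forms $(\omega_i,\zeta_i)$, $i\le n$, with $\zeta_i\ne0$, $\zeta_i|_D=0$ and $h\doteq\sum\omega_i^2$. The symmetric products $\omega_i^2$ and $\omega_i\zeta_i$ span all symmetric forms modulo $\doteq$.

For any positive $t_1,\dots,t_{2n}$, put $\xi_{2i-1}=\omega_i+t_{2i-1}\zeta_i$ and $\xi_{2i}=\omega_i-t_{2i}\zeta_i$. Since $\zeta_i^2\doteq0$, the forms $\xi_j^2$ also span, and
\[
(t_{2i-1}+t_{2i})\,\omega_i^2\doteq t_{2i}\,\xi_{2i-1}^2+t_{2i-1}\,\xi_{2i}^2.
\]
So $h$ is a combination of the $\xi_j^2$ with coefficients in $(0,1)$. By the spanning property, this persists when the covectors are frozen at a point $y_0$:
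\begin{equation}\label{eq:dec}
h(y)\doteq\sum_j\lambda_j(y)\,\xi_j(y_0)^2\quad\text{on }B(y_0,\varrho),\qquad\lambda_j\text{ smooth},\ 0<\lambda_j<1.
\end{equation}
The radius $\varrho$ depends on the $t_j$, and is uniform for $y_0$ in a compact set.

\emph{Step 4: order of the choices.} Write $1=\sum_m\chi_m^2$, with $\chi_m$ smooth and supported in compact shells $K_m$. Arrange that their closed unit neighborhoods $K_m'$ are disjoint for indices of equal parity. We treat all even $m$ simultaneously, and then all odd $m$.

Fix $m$. For any $\varrho\le1$, we can cover $K_m$ by $N=N(d)$ finite families of disjoint balls of radius $\varrho$ centered in $K_m$. Take $\psi_B\in C_c^\infty(B)$ with $\sum\psi_B^2=1$ on $K_m$. Use \eqref{eq:dec} with separate parameters $t_j$ for each family. This decomposes $\chi_m^2h$ into $2nN$ rounds, with amplitudes $a=\chi_m\psi_B\sqrt{\lambda_j}$ bounded by one.

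We choose the $t_j$ one round at a time, before choosing $\varrho$. Suppose that $\Lambda^{-1}I\preceq g\preceq\Lambda I$ is guaranteed on $K'_m$ before some round. Let $C_0=1+\max_i\sup_{K_m}|\omega_i|$. Choose the parameter of this round so large that $|\xi|>\Lambda C_0$ on $K_m$. Once $\varrho$ is small, the restriction of each frozen $\xi$ to $D$ has norm at most $C_0$ on its ball. If $\xi$ vanished on $D^\perp$, we would get $|\xi|\le\Lambda C_0$. So $\xi$ is admissible.

The matrix $I+w\otimes\xi$ has inverse $I-w\otimes\xi$, and $|w|\le\sqrt\Lambda$. So for small $\eps$, the metric after the round obeys a bound $\Lambda'$ that depends only on $\Lambda$ and $\sup|\xi|$, and not on $\varrho$. This determines all the $t_j$ by induction. We then fix $\varrho$ and perform the rounds in order. After $4nN$ rounds in total, $G\doteq g$, which gives $\theta'^l=g'(X_l',\cdot)$.
\end{proof}

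The second step replaces the constraint by friction.

\begin{theorem}\label{thm:fric}
Let $\cL$ be a constrained model such that no $dy_j$ vanishes on $D$ at any point. Suppose that $\theta^l=g(X_l,\cdot)$, where $g$ is the pullback metric of a smooth diffeomorphism $F$ with $F_\#\mu\propto e^{-V}$. Then for any $T,\tau,\eta>0$ there is a smooth, uniformly positive definite friction coefficient for which the semigroup of \eqref{eq:kl} satisfies $\|P_{T+\tau}\|_0\le\|e^{T\cL}\|_0+\eta$.
\end{theorem}

\begin{proof}
Complete $X_1,\dots,X_k$ to a smooth $g$-orthonormal frame $X_1,\dots,X_d$. Use the coordinates $q=F(y)$ and $p=\sum_{i\le d}v_i\,dF(X_i)$, and write $v=(v_i)_{i\le k}$ and $u=(v_i)_{i>k}$. Then $\pi$ becomes $\mu\otimes\gamma_d$. Along the Hamiltonian flow,
\[
\dot v_i=-X_i(V\circ F)+\sum_{j,l}v_jv_l\,g(\nabla_{X_j}X_i,X_l).
\]
The coefficient $g(\nabla_{X_j}X_i,X_l)$ differs from $c_{ji}^l=g([X_j,X_i],X_l)$ by a term antisymmetric in $(j,l)$. Also $\Div_\mu X_i=-X_i(V\circ F)+\sum_jc^j_{ji}$. So the Hamiltonian vector field has the form \eqref{eq:A}, with indices up to $d$.

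Given parameters $\eps_Q\in(0,1)$, let $\sigma(y)$ be any smooth function with $0<\sigma\le\eps_Q$ on each cube $Q$, and with $\sigma=\eps_Q$ at the points of $Q$ farther than $\eps_Q$ from $\partial Q$. In the frame $dF(X_i)$, take the friction matrix
\[
\Gamma\oplus\sigma(y)^{-2}I_{d-k},
\]
where $\Gamma$ is the constant friction of $\cL$. By Lemma~\ref{lem:glue}(a), it suffices to prove local convergence to $\cL$ for arbitrary choices of such $\sigma$.

Let $f=f_n$ have bounded local energy. Then $\nabla_vf$ and $\sigma^{-1}\nabla_uf$ are bounded in $L^2$, so $f-\bar f\to0$. For a test function $\varphi$ independent of $u$, the function $(\cL^\eps)^*\varphi$ does not depend on $\sigma$, and its $u$-average is $\cL^*\varphi$. So every weak limit solves the required equation with the required initial value. It remains to prove strong compactness.

First, consider a compact set of times, velocities and positions inside one open cube. There $\sigma$ is eventually constant. Rescale $(t,y)$ by $\sigma$ around any point. The equation takes the form in Proposition~\ref{prop:H}, with the full frame $X_1,\dots,X_d$ and with $|g_0|+|g_1|\le C(|\nabla_vf|+\sigma^{-1}|\nabla_uf|)$. Summing over a cover by balls of radius $\sigma$ gives
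\begin{equation}\label{eq:shift}
\|f(\cdot+e)-f\|\le C(|e|/\sigma)^s
\end{equation}
for translations $e$ of $(t,y)$ with $|e|\le\sigma$. On the other hand, averaging the equation over $u$ gives
\[
\partial_t\bar f-\sum_{i\le k}v_iX_i\bar f=\sum_{i>k}X_i\overline{v_if}+g_0+\Div_vg_1,
\]
with $\overline{v_if}=O(\sigma)$ and with new $g_0,g_1$ locally bounded in $L^2$.

Mollify in $(t,y)$ at scale $\beta\sigma$. The sum on the right becomes $O(1/\beta)$, and the commutators with the $X_i$ are bounded by Friedrichs' lemma. By Proposition~\ref{prop:H} for $X_1,\dots,X_k$, the mollified sequence is precompact for each fixed $\beta$. By \eqref{eq:shift}, it is within $C\beta^s+o(1)$ of $f$. So the sequence $f$ is precompact inside each cube.

Next, we exclude concentration on a face $y_j=y_j^0$. Put $\ell=\sum_{i\le k}v_iX_iy_j$, which is a nonzero linear form in $v$ by hypothesis. Let $0\le\psi\le3$ be smooth and nondecreasing, with $\psi'=1/\beta$ on the slab $|y_j-y_j^0|\le\beta$. Let $\chi(t,y,v)\ge0$ be a compactly supported cutoff. Applying \eqref{eq:energy} to $\varphi=\psi(y_j)\chi\ell$ gives
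\[
\Big|\iint f^2\psi'\chi\ell\Big(\ell+\sum_{i>k}v_iX_iy_j\Big)\Big|\le C,
\]
with $C$ independent of $\beta$ and $\sigma$. The terms with $i>k$ tend to zero, because $f-\bar f\to0$. Hence $\limsup\iint_{\rm slab}\chi\ell^2f^2\le C\beta$. Since $\nabla_vf$ is bounded, the one-dimensional Sobolev inequality bounds the integral of $\chi f^2$ over $|\ell|\le\beta^{1/3}$ by $C\beta^{1/3}$. Therefore $\limsup\iint_{\rm slab}\chi f^2\le C\beta^{1/3}$, and compactness follows on letting $\beta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:transport}, it suffices to work under Assumption~\ref{ass}. Take $\cL$, $S$ and $T$ from Theorem~\ref{thm:con} with $\eta=c_0/(2r)$, and put $F=\mathcal T\circ S$.

The constrained model $\cL/(2L\eta)$ has fields $\tilde X_i=X_i/(2L\eta)$, which satisfy $|dF(\sum v_i\tilde X_i)|\le|v|/2$. Its semigroup has norm less than $e^{-c_0T}$ at time $2L\eta T$. Theorems~\ref{thm:corr} and \ref{thm:fric}, each with $\tau=L\eta T$ and a small enough error, give a friction coefficient with $\|P_{4L\eta T}\|_0\le e^{-c_0T}$. By the semigroup property,
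\[
\|P_t\|_0^2\le e^{2c_0T}e^{-c_0t/(2L\eta)}=C_re^{-rt/L},
\]
where $C_r=e^{2c_0T}$ depends only on $r$.
\end{proof}

\section{Comparison with constant friction case}\label{sec:cmp}
For quadratic potentials, we can compare true rates and see what the acceleration must cost.

\begin{proposition}\label{prop:cmp}
Let $V=q^\top Hq/2$, where $H$ has smallest eigenvalue $\alpha>0$. Suppose that \eqref{eq:main} holds for some $\Gamma$, $r$ and $C_r$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is a constant matrix, then $r\sqrt\alpha\le2(\det H)^{1/(2d)}$.
\item[(b)] For any friction coefficient, $C_r\ge e^r/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The generator acts on linear functions by a $2d\times2d$ matrix of determinant $\det H$. So it has a mean-zero eigenfunction whose eigenvalue has modulus at most $(\det H)^{1/(2d)}$.

(b) Let $x_t$ be the component of $q_t$ along a unit eigenvector for $\alpha$. In stationarity, $\mathbb E(x_t-x_0)^2\le t^2$, because the momentum has unit variance. So the correlation of $x_0$ and $x_t$ is at least $1-\alpha t^2/2$. At $t=\alpha^{-1/2}$ this gives $1/4\le\|P_t\|_0^2\le C_re^{-r}$.
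\end{proof}

For the isotropic Gaussian, (a) says that no constant matrix improves on the rate $2\sqrt\alpha$ of $\Gamma=2\sqrt{\Hess V}$. By Theorem~\ref{thm:main}, state-dependent friction improves on it by any prescribed factor when $d\ge7$. By (b), the gain appears only after a delay of order at least $\alpha^{-1/2}$, in agreement with the relaxation time bound of \cite{EL1}.

\end{document}
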